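# The price of on-policy state similarity in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy bisimulation metrics (Castro 2020) were proposed as a less pessimistic alternative to classical bisimulation metrics. We determine how large they must be when the policy is required to perform well. Every Markov Decision Process (MDP) with $A$ actions and horizon $H=1/(1-\gamma)$ has an $\varepsilon$-optimal policy whose on-policy metric is at most $1+4H^2\ln A/\varepsilon^2$ times the classical one. Our main result is a matching lower bound: in some MDPs, *every* $\varepsilon$-optimal policy inflates some distance by a factor $\Omega(H^2\ln A/\varepsilon^2)$. This holds for small $\varepsilon$ whenever $A$ and $1/\varepsilon$ are at most $\exp(2^H)$. The proof also shows that standard maximum-entropy policies admit no finite factor.

## 1 Introduction

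A **finite MDP** $\langle\mathcal S,\mathcal A,\mathcal P,\mathcal R,\gamma\rangle$ has a finite state set $\mathcal S$, a set $\mathcal A$ of $A\ge2$ actions, transitions $\mathcal P:\mathcal S\times\mathcal A\to\Delta(\mathcal S)$, rewards $\mathcal R:\mathcal S\times\mathcal A\to[0,1]$, and a discount $\gamma$. We take $\gamma\in[1/2,1)$ and write $H=1/(1-\gamma)$.

The bisimulation metric $d_\sim$ (Ferns, Panangaden, and Precup 2004) compares two states under the action that best separates them, however poor that action is. Castro (2020) responded with the metric $d^\pi_\sim$, which compares only what a policy $\pi$ does. It has since become a basis for representation learning (Zhang et al. 2021).

Restricting attention to a policy can also make distances larger. Suppose that from both $s$ and $t$, one action starts the reward stream $\gamma,0,\gamma,0,\dots$ and the other starts $0,1,0,1,\dots$. These streams have equal value. Pay a bonus $\xi>0$ for the first action at $s$ and for the second at $t$. Then $d_\sim(s,t)=\xi$, but the optimal policy has $d^\pi_\sim(s,t)=2\gamma^2/(1-\gamma^2)\ge H/3$, however small $\xi$ is.

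At the other extreme, a policy that ignores the state has $d^\pi_\sim\le d_\sim$ and may perform badly. We find the best trade-off between these extremes, with three contributions:

1. A near-optimal policy whose on-policy metric is within a factor of $d_\sim$ that does not depend on the number of states.
2. A lower bound for all near-optimal policies that matches this factor in the horizon, the accuracy and the number of actions.
3. A proof that the usual soft-max policies achieve no such factor.

## 2 Background

Policies are maps $\pi:\mathcal S\to\Delta(\mathcal A)$. We write $V^\pi$ and $V^*$ for the value function of $\pi$ and the optimal value function. Both lie in $[0,H]$. A policy is **$\varepsilon$-optimal** if $V^\pi\ge V^*-\varepsilon H$ at every state.

Let $\mathcal W_1(d)(X,Y)$ be the least expected value of $d$ over couplings of $X$ and $Y$. Let $\mathcal R^\pi_s$ and $\mathcal P^\pi_s$ be the reward and transition at $s$ averaged under $\pi$. The two pseudometrics are the unique solutions of

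$$d_\sim(s,t)=\max_a\Big(|\mathcal R(s,a)-\mathcal R(t,a)|+\gamma\,\mathcal W_1(d_\sim)(\mathcal P(s,a),\mathcal P(t,a))\Big),$$

$$d^\pi_\sim(s,t)=|\mathcal R^\pi_s-\mathcal R^\pi_t|+\gamma\,\mathcal W_1(d^\pi_\sim)(\mathcal P^\pi_s,\mathcal P^\pi_t).$$

Both are bounded by $H$.

**Definition 1.** The **price of on-policy similarity** $\Lambda^*(\gamma,A,\varepsilon)$ is the infimum of the numbers $\Lambda$ such that every finite MDP with discount $\gamma$ and $A$ actions has an $\varepsilon$-optimal policy with $d^\pi_\sim\le\Lambda d_\sim$ on all pairs of states.

## 3 Controlling the on-policy metric

We combine entropy regularization with a slightly shortened horizon. For $\varepsilon\in(0,1)$, let $\tau=\varepsilon/(2\ln A)$ and define $\beta<\gamma$ by $1/(1-\beta)=(1-\varepsilon/2)H$. Solve the soft Bellman equation

$$Q(s,a)=\mathcal R(s,a)+\beta\,\mathbb E_{s'\sim\mathcal P(s,a)}V(s'),\qquad V(s)=\tau\ln\sum_ae^{Q(s,a)/\tau},\tag{1}$$

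and let $\pi(a|s)\propto e^{Q(s,a)/\tau}$.

**Theorem 1.** *This policy is $\varepsilon$-optimal and satisfies $d^\pi_\sim\le(1+4H^2\ln A/\varepsilon^2)\,d_\sim$.*

*Proof (sketch).* Two coupled runs choose different actions at a rate controlled by their $Q$-value differences. Because $\beta<\gamma$, each reward difference is effectively charged to only $O(H/\varepsilon)$ earlier decisions. The appendix proves this and all later statements in full. ∎

## 4 A matching lower bound

Put $L=1+2^{-H}\ln(1/\varepsilon)$.

**Theorem 2.** *There are absolute constants $c,\varepsilon_0>0$ such that, if $0<\varepsilon\le\varepsilon_0$ and $\ln A\le2^H$, then*

$$\Lambda^*(\gamma,A,\varepsilon)\ge c\,\frac{H^2\ln A}{\varepsilon^2L}.$$

*In particular, if also $\ln(1/\varepsilon)\le2^H$, then $\Lambda^*=\Theta(H^2\ln A/\varepsilon^2)$.*

### 4.1 One policy for all MDPs

Define a set $\mathcal U$ of states inductively. It contains an absorbing state with reward $0$. Every other element consists of an action-independent reward in $[0,1]$ and, for each action, a finitely supported distribution on previously defined states. Every finite subset of $\mathcal U$ lies in a finite sub-MDP.

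Let $\Lambda_0>\Lambda^*$. Each constraint $V^\pi(s)\ge V^*(s)-\varepsilon H$ or $d^\pi_\sim(s,t)\le\Lambda_0d_\sim(s,t)$ is closed and involves finitely many coordinates of $\pi\in\Delta(\mathcal A)^{\mathcal U}$. Any finite family of these constraints is satisfiable. By Tychonoff's theorem, a single policy $\pi$ satisfies them all.

Fix this policy, and let $\Lambda\le\Lambda_0$ be the *smallest* constant with $d^\pi_\sim\le\Lambda d_\sim$ on $\mathcal U$. It suffices to bound $\Lambda$ from below.

### 4.2 The hard instances

Let $h=\lceil4H\rceil\ge8$ and $J=\lfloor e^h/2\rfloor$. Greedy selection and Hoeffding's inequality give, for every $n$, at least $e^{n/8}$ binary words of length $n$ at pairwise Hamming distance at least $n/4$. We can therefore fix:

- words $\mathrm{In}(j,b)\in\{0,1\}^{8h}$, for $1\le j\le J$ and $b\in\{0,1\}$, at pairwise distance at least $2h$;
- words $\mathrm{Out}(\alpha)\in\{0,1\}^J$, for $\alpha\in\mathcal A^{3h+1}$, at pairwise distance at least $J/4$.

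There are enough words of the second kind because $(3h+1)\ln A\le(3h+1)2^{h/4}\le J/8$.

Fix integers $M$ and $B$. A *split* moves to one of $M$ children uniformly at random, whatever the action, and its $j$-th child has reward $j/M$. A *decision node* moves deterministically to a separate child for each action. Unspecified rewards are $0$. A path through a **block** meets the following, in order:

1. $h$ rounds, each consisting of a split and then a decision node called a *choice*.
2. One more split, and then $2h+1$ consecutive decision nodes called *votes*.
3. A *signature node*. If $\alpha$ lists the decisions made in this block, the node draws $j\le J$ uniformly and enters a chain of $16h$ steps that spells $\mathrm{In}(j,\mathrm{Out}(\alpha)_j)$. Bit $0$ is spelled by the rewards $(\gamma,0)$ and bit $1$ by $(0,1)$, so all signatures have equal value.
4. A *corridor* $w$, into which these $J$ chains merge. It has $h$ steps, each with reward $x_w$.

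A fresh block follows every corridor, until there are $B$ levels numbered $0,\dots,B-1$. Each corridor of the last level leads to an *exit state* in $\mathcal U$. Apart from the merging chains, the network is a tree.

Write $i(\cdot)$ for the level of a node or corridor, and $W$ for the set of corridors. Given rewards $x\in[0,1]^W$ and an assignment $z$ of exit states, each node $v$ is a state $v[x,z]\in\mathcal U$.

A block has length $\ell=21h+3\le96H$. Put

$$\rho=\gamma^\ell,\qquad S=\sum_{k=\ell-h}^{\ell-1}\gamma^k,\qquad \delta=\frac{\varepsilon}{2\rho}.$$

Since $\gamma^H\ge1/4$, we have $\rho\ge4^{-96}$. Also $4\rho H\le S\le H$. We choose $\varepsilon_0$ so that $\delta\le1/768$. The letter $C$ denotes absolute constants, which may absorb fixed powers of $1/\rho$.

Suppose $f_v(x)\in\Delta(\mathcal A)$ is given for each decision node $v$. Let $P_x(v)$ be the resulting probability of reaching $v$ from the root, and define the seminorm

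$$\|g\|_x=\sum_{v\text{ decision}}\rho^{i(v)}P_x(v)\,\|g_v\|_1 .$$

For a child $u$ of a split, let $P^-_x(u)$ and $P^+_x(u)$ be the minimum and maximum of $P_{x'}(u)$ over all $x'$ that differ from $x$ only below $u$. We write $\partial_w=\partial/\partial x_w$.

**Lemma 1 (Localization).** *There is a Lipschitz map $f$ on $[0,1]^W$ with the following properties. It is a uniform limit of maps $x\mapsto(\pi(v[x,z]))_v$ in which $z$ assigns the same state to every exit.*

*(a) Start at a block root or decision node of level $i$, and let $w_j$ be the corridor visited at level $j$. Under $f(x)$, the expectation of $\sum_{j\ge i}\rho^{j-i}x_{w_j}$ is within $\delta/2$ of the best possible.*

*(b) As $M\to\infty$, $\sum_u(P_x^+(u)-P_x^-(u))\to0$ uniformly in $x$, where $u$ ranges over children of splits.*

*(c) At interior points where $f$ is differentiable, $\|\partial_wf(x)\|_x\le C\Lambda\rho^{i(w)}P_x(w)$ for every corridor $w$.*

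*Proof (sketch).* Part (c) says that a reward can influence the policy only in proportion to the probability of collecting it. We perturb $x_w$ and place a nearly extremal pair for $\Lambda$ at every exit not below $w$. The classical metric pays for the larger of the two perturbations, while the on-policy metric pays for both. ∎

### 4.3 Random rewards

At a vote, the first action means "yes" and all others mean "no". Below each first vote, the corridors of that block form two **groups**, according to which side has the majority. Let $G(w)$ be the group of $w$, and let $n_w$ be the number of minority votes cast on the way to $w$ in its block.

Draw the following independently:

- $U_{v,a}\in[0,1]$ with distribution function $F(t)=(A^t-1)/(A-1)$, for each choice $v$ and action $a$;
- $b_G$ uniform in $[0,1/8]$, for each group of level at most $B-2$;
- $\zeta_w$ uniform in $[0,\delta/(2B)]$, for each corridor.

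Set $b_G=0$ at the last level. With $\sigma=96\delta/h$, define

$$\mathrm{cost}(w)=\sigma\sum_{(v,a)}\Big(U_{v,a}-\min_{a'}U_{v,a'}\Big)+\min(2\delta n_w,1/8),$$

$$x_w=\tfrac34-\mathrm{cost}(w)+b_{G(w^-)}-\rho\,b_{G(w)}+\zeta_w.\tag{2}$$

The sum runs over the $h$ choices and actions leading to $w$ in its block. Here $w^-$ is the preceding corridor, and its term is omitted at level $0$. All $x_w$ lie in $[3/8,1)$.

The variables $b_G$ act as potential-based shaping: they postpone reward by one block without changing the return. The next lemma shows that $f$ must almost ignore them.

**Lemma 2 (Shaping).** *Let $G$ be a group of level $j\le B-2$ with first vote $u$. Let $x^{G,0}$ and $x^{G,1}$ be $x$ with $b_G$ replaced by $0$ and $1/8$, respectively. Almost surely,*

$$\sum_{\text{choices }v\text{ above }u}\rho^{i(v)-j}P^-_x(v)\,\|f_v(x^{G,1})-f_v(x^{G,0})\|_1\le C\Lambda\delta L\,P_x^+(u).$$

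*Proof (sketch).* Lower the rewards of $G$ until the policy avoids it, change $b_G$, and restore them. By Lemma 1(c), this detour has little influence. ∎

*Proof of Theorem 2 (sketch).* Near-optimality forces a typical choice to have sensitivity $\Omega(\ln A/\sigma)$ to the corridors of its own block. Lemma 2 transfers that sensitivity across about $1/(\delta L)$ later blocks. A typical corridor therefore influences about $h/(\delta L)$ choices, and Lemma 1(c) bounds the total influence by $C\Lambda$. ∎

The same argument shows that Theorem 1 needs the shortened horizon.

**Corollary 1.** *Fix $\gamma$, $A$ with $\ln A\le2^H$, and $0<\tau\le\varepsilon_0/\ln A$. Let $\pi$ be either the maximum-entropy policy, given by (1) with $\beta=\gamma$, or the Boltzmann policy $\pi\propto e^{Q^*/\tau}$. Then $d^\pi_\sim/d_\sim$ is unbounded over finite MDPs.*

## 5 Related work

Castro (2020) defined $d^\pi_\sim$ and proved that it bounds differences in $V^\pi$. Le Lan, Bellemare, and Castro (2021) compare state metrics through their topologies. Kemertas and Jepson (2022) bound the change in $d^\pi_\sim$ between two policies by $2H^2$ times their largest total variation distance. Calo et al. (2024) interpret bisimulation metrics between Markov chains as optimal transport distances. We know of no earlier upper or lower bound on the quantity in Definition 1.

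The closest lower bound concerns a single decision. Epasto et al. (2020) show that a soft-max over $A$ options with expected loss $\varepsilon$ has $\ell_\infty$-to-$\ell_1$ Lipschitz constant $\Omega(\log A/\varepsilon)$, which the exponential mechanism attains. Our bound has a further factor $H^2/\varepsilon$ that comes from the sequential structure. Kumabe and Yoshida (2023) study related trade-offs between approximation and Lipschitz continuity for graph algorithms.

We borrow several standard tools: entropy regularization (Geist, Scherrer, and Pietquin 2019), planning with a smaller discount (Jiang et al. 2015), reward shaping (Ng, Harada, and Russell 1999), greedy and concatenated codes (Gilbert 1952; Forney 1966), and integration by parts with a Stein kernel (Stein 1986).

## 6 Conclusion

Passing to the on-policy metric of a good policy can inflate distances by a factor $\Theta(H^2\ln A/\varepsilon^2)$, and no choice of policy avoids this. Soft planning with a slightly smaller discount attains the optimal order.

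The lower bound is a worst-case statement with very small, unoptimized constants. The compactness argument gives no bound on the size of the hard MDP, and the inflated distances may be tiny. The construction also uses random transitions, so the optimal factor for deterministic MDPs remains open.

## Appendix: Complete proofs

### Proof of Theorem 1

**Near-optimality.** Use a subscript $\beta$ for unregularized values with discount $\beta$. The soft maximum dominates the maximum, so $V\ge V^*_\beta$. Also $V(s)$ equals $\sum_a\pi(a|s)Q(s,a)$ plus $\tau$ times the entropy of $\pi(s)$, so $V\le V^\pi_\beta+\tau H\ln A$. As rewards lie in $[0,1]$,

$$V^\pi\ge V_\beta^\pi\ge V_\beta^*-\frac{\varepsilon H}2\ge V^*-\Big(H-\frac1{1-\beta}\Big)-\frac{\varepsilon H}2=V^*-\varepsilon H.$$

**A chain on pairs.** For a pair $(s,t)$, put $\Delta_a=Q(s,a)-Q(t,a)$. Let $p_\theta(a)\propto e^{(Q(t,a)+\theta\Delta_a)/\tau}$ and $\mu=\int_0^1p_\theta\,d\theta$. Define

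$$r(s,t)=\sum_a\mu(a)|\mathcal R(s,a)-\mathcal R(t,a)|,\qquad D(s,t)=\sum_a\mu(a)|\Delta_a|.$$

The derivative in $\theta$ of the soft maximum is $\mathbb E_{p_\theta}\Delta$, and that of $p_\theta(a)$ is $p_\theta(a)(\Delta_a-\mathbb E_{p_\theta}\Delta)/\tau$. Integrating gives

$$|V(s)-V(t)|\le D(s,t),\qquad \tfrac12\|\pi(s)-\pi(t)\|_1\le D(s,t)/\tau .$$

Moreover $\ln p_\theta(a)$ is concave in $\theta$, so $\mu(a)\ge\min(\pi(a|s),\pi(a|t))$.

Let $K$ be the Markov kernel on pairs that draws $a\sim\mu$ and then follows a $d_\sim$-optimal coupling of $\mathcal P(s,a)$ and $\mathcal P(t,a)$. Then

$$r+\gamma Kd_\sim\le d_\sim,\qquad D\le r+\beta KD,\qquad d^\pi_\sim\le r+\gamma Kd^\pi_\sim+\frac H\tau D.$$

The first two follow from the fixed-point equations. For the third, let both states take action $a$ with probability $\min(\pi(a|s),\pi(a|t))\le\mu(a)$. The remaining probability is at most $D/\tau$, and on that event the cost is at most $1+\gamma H=H$.

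Iterating gives $\sum_n\gamma^nK^nr\le d_\sim$ and $D\le\sum_n\beta^nK^nr$, and hence

$$d^\pi_\sim\le\sum_n\Big(\gamma^n+\frac H\tau\sum_{k=0}^n\gamma^{n-k}\beta^k\Big)K^nr\le\Big(1+\frac H\tau\cdot\frac{\gamma}{\gamma-\beta}\Big)d_\sim .$$

The claim follows from $\gamma-\beta\ge\varepsilon/(2H)$. ∎

### Proof of Lemma 1

**Step 1: distinct children are far apart.** Let $u\ne u'$ be children of the same node, and consider $d^\pi_\sim(u[x,z],u'[x',z'])$ for arbitrary parameters.

If the parent is a split, this distance is at least $1/M$, by the immediate rewards. If the parent is a signature node, the two chains differ in at least $2h$ bits. Each such bit produces a reward difference of $1$ within the block, so the distance is at least $2h\rho$.

If the parent is a decision node, two runs from $u$ and $u'$ reach signature nodes at the same time, with different strings $\alpha$. Under any coupling, these nodes select different words with probability at least $1/4$. The distance is therefore at least $2h\rho/4\ge\rho H$.

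A coupling of two action distributions puts at least their total variation distance on unequal actions. So at every decision node $v$,

$$\|\pi(v[x,z])-\pi(v[x',z'])\|_1\le\frac{4\Lambda}{\rho H}\,d_\sim(v[x,z],v[x',z']).\tag{3}$$

**Step 2: a lower bound for small perturbations.** Suppose points $u_a,u'_a$ satisfy $d(u_a,u'_a)\le m/2$ for all $a$, and $d(u_a,u'_{a'})\ge m$ for $a\ne a'$. Then $d(u_a,u'_{a'})\ge d(u_a,u'_a)+\frac m2\mathbf 1[a\ne a']$. Hence, for distributions $p$ on the $u_a$ and $p'$ on the $u'_a$,

$$\mathcal W_1(d)(p,p')\ge\sum_ap(a)\,d(u_a,u'_a)+\frac m4\|p-p'\|_1 .$$

By Step 1, this applies at every node once all pairs $u[x,z],u[x',z']$ are close enough. At decision nodes we can take $m=\rho H$. Let $o$ be the root, and write $\pi[x,z]$ for the family of action distributions. Unrolling the fixed-point equation gives

$$d^\pi_\sim(o[x,z],o[x',z'])\ge\frac{\rho^2H}4\big\|\pi[x,z]-\pi[x',z']\big\|_x+\rho^B\sum_{\text{exits }e}P_x(e)\,d^\pi_\sim(z_e,z'_e),\tag{4}$$

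where $P_x$ and $\|\cdot\|_x$ are computed under $\pi[x,z]$.

**Step 3: the map $f$.** By minimality of $\Lambda$, there are states $z_n,z'_n$ with $d_\sim(z_n,z_n')>0$ and

$$d^\pi_\sim(z_n,z_n')\ge(\Lambda-1/n)\,d_\sim(z_n,z_n').$$

Prefixing both states with a zero-reward step multiplies both distances by $\gamma$. We may therefore assume that $\eta_n=\rho^Bd_\sim(z_n,z_n')$ tends to $0$.

Let $f^n(x)=\pi[x,z_n]$, with $z_n$ at every exit. Changing $x$ to $x'$ moves any node by at most $H\|x-x'\|_\infty$ in $d_\sim$. By (3), the maps $f^n$ share a Lipschitz constant. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a Lipschitz map $f$.

**Part (a).** The expected contribution of split rewards and signatures does not depend on the policy. All exits are the same state, and $V^\pi\le V^*$ there. The sum in (a) enters the return with coefficient at least $S$. Its shortfall under $f^n$ is thus at most $\varepsilon H/S\le\delta/2$, and this passes to the limit.

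**Part (b).** Changing $x$ below $u$ moves the parent split of $u$, and each of its ancestors, by at most $H/M$ in $d_\sim$. By (3), every action probability on the path to $u$ changes by at most $4\Lambda/(\rho M)$. If $k(u)$ splits lie above $u$, it follows that

$$P_x^+(u)-P_x^-(u)\le M^{-k(u)}\,\ell B\cdot\frac{4\Lambda}{\rho M}.$$

Finally, $\sum_uM^{-k(u)}\le\ell BA^{\ell B}$, a bound independent of $M$.

**Part (c).** Here $O(\cdot)$ and $o(\cdot)$ are uniform in $x$, with the network and $\Lambda$ fixed. Let $t_n=\eta_n/(S\rho^{i(w)})$ and $x'=x+t_n\mathbf e_w$, where $\mathbf e_w$ is the coordinate vector. Let $\tilde z$ assign $z_n$ to the exits below $w$ and $z'_n$ to all other exits.

Compare $(x,z_n)$ with $(x',\tilde z)$. Every path either crosses $w$ or ends at a changed exit, and never both. Either event contributes $\eta_n$ after discounting. So the roots are within $\eta_n$ in $d_\sim$, and within $\Lambda\eta_n$ in $d^\pi_\sim$.

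For large $n$, (4) applies, and its last term is at least $(1-P_x(w))(\Lambda-1/n)\eta_n$. Therefore

$$\big\|f^n(x)-\pi[x',\tilde z]\big\|_x\le\frac4{\rho^2H}\big(\Lambda P_x(w)+1/n\big)\eta_n,$$

with probabilities computed under $f^n$. Comparing $(x',z_n)$ with $(x',\tilde z)$ gives the same inequality with $x'$ in place of $x$.

By (3), both differences of policies are $O(\eta_n)$, and so is $P_x-P_{x'}$. The triangle inequality and $S\le H$ now give

$$\|f^n(x')-f^n(x)\|_x\le\big(8\rho^{-2}\Lambda\rho^{i(w)}P_x(w)+o(1)\big)\,t_n.$$

Sum this along a segment of length $T$, on which the weights vary by $O(T)$, and let $n\to\infty$. We obtain

$$\|f(x+T\mathbf e_w)-f(x)\|_x\le8\rho^{-2}\Lambda\rho^{i(w)}P_x(w)\,T+O(T^2).$$

Divide by $T$ and let $T\to0$. ∎

### Two observations about the random rewards

**Differentiability.** The vector $\zeta$ has a density on $\mathbb R^W$. By the theorems of Rademacher and Fubini, almost surely $f$ is differentiable at $x$ and at almost every point of each segment used below. This justifies our uses of the chain rule and of Lemma 1(c).

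**Regret.** In the sum of Lemma 1(a), the terms $b_G$ in (2) telescope to a quantity fixed by the starting node. The terms $\zeta_w$ contribute between $0$ and $\delta/2$. Costs in later blocks are nonnegative, and they can all be made zero by choosing the smallest $U_{v,a}$ and voting unanimously. This gives:

> **(R)** From any block root or decision node, the expected cost of the next corridor under $f(x)$ exceeds the least achievable expected cost by at most $\delta$.

This holds for all values of the random parameters. If the rewards of one group $G$ are lowered by $y\le1/8$, it still holds within the block of $G$, with $y$ added to the costs in $G$.

### Proof of Lemma 2

**The policy avoids a lowered group.** Lower all rewards of $G$ by $y\in(0,1/8]$, and put $k=\min(h,\lfloor y/(4\delta)\rfloor)$. We claim that the probability of reaching $G$ from $u$ is at most

$$q(y)=\min\big(1,\;2^{-k}\cdot2\delta/y\big).$$

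Ignore the cost of the choices, which is constant below $u$. Call a vote *bad* if it supports $G$. A sequence with $n\le h$ bad votes costs $\min(2\delta n,1/8)$. A sequence with more bad votes ends in $G$ and costs at least $y$.

Suppose exactly $n\le k$ bad votes have been cast. Since $2\delta k\le y/2$, the cheapest completion costs $2\delta n$. By (R) and Markov's inequality:

- If $n<k$, any further bad vote adds at least $2\delta$, so one occurs with probability at most $1/2$.
- If $n=k$, ending in $G$ adds at least $y/2$, so this occurs with probability at most $2\delta/y$.

Reaching $G$ takes more than $k$ bad votes. Applying these bounds at $u$ and after each of the first $k$ bad votes proves the claim. In particular $q(1/8)\le16\delta$, and

$$\int_0^{1/8}q(y)\,dy\le\int_0^\infty2^{-\lfloor y/(4\delta)\rfloor}dy+2^{-h}\int_{4\delta}^{1/8}\frac{2\delta}y\,dy\le C\delta L.$$

**The detour.** Move from $x^{G,0}$ to $x^{G,1}$ in three stages: lower $G$ by $1/8$, raise $b_G$ from $0$ to $1/8$, and undo the lowering. Only rewards below $u$ change. Throughout, each choice $v$ above $u$ is therefore reached with probability at least $P_x^-(v)$, and $u$ with probability at most $P_x^+(u)$.

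Measure the speed of $f$ in the fixed seminorm on the left side of the lemma. In the first and third stages, Lemma 1(c) summed over $w\in G$ bounds this speed by $C\Lambda P^+_x(u)q(y)$. In the second stage the direction of motion is

$$\frac{\partial}{\partial b_G}=\sum_{w\in G}\Big(\sum_{w':\,(w')^-=w}\partial_{w'}-\rho\,\partial_w\Big).\tag{5}$$

The probabilities of the corridors $w'$ following $w$ sum to that of $w$. So the speed is at most $C\Lambda P_x^+(u)q(1/8)$. Integrating over the three stages proves the lemma. ∎

### Proof of Theorem 2

**Two properties of $F$.** Let $U_1,\dots,U_A$ be independent with law $F$ and mean $\bar U$. On $[1/4,1/2]$ we have $F(t)\le1/2$ by convexity, and $(1-F(t))^{A-1}\le e^{1-A^t}<5/6$. Therefore

$$\bar U-\mathbb E\min_aU_a=\int_0^1(1-F)\big(1-(1-F)^{A-1}\big)\,dt\ge\frac1{48}.\tag{6}$$

Define $\kappa$ by $\kappa(t)F'(t)=\int_0^t(\bar U-s)F'(s)\,ds$. This integral vanishes at $0$ and $1$ and lies in $[0,F(t)]$. Since $F/F'\le1/\ln A$, integration by parts gives, for every Lipschitz $g$,

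$$\mathbb E[(\bar U-U_1)g(U_1)]=-\mathbb E[\kappa(U_1)g'(U_1)],\qquad0\le\kappa\le\frac1{\ln A}.\tag{7}$$

We now estimate from both sides the quantity

$$\Gamma=\mathbb E\sum_{v\text{ choice}}P_x^-(v)\sum_a(\bar U-U_{v,a})\,f_v(x)(a).$$

The weight $P^-_x(v)$ does not depend on rewards below $v$. Hence it does not depend on the $U_{v,a}$, or on $b_G$ for groups $G$ below $v$. In what follows, $o(1)$ refers to $M\to\infty$ with all other parameters fixed.

**Lower estimate.** The inner sum equals

$$\Big(\bar U-\min_aU_{v,a}\Big)-\sum_af_v(x)(a)\Big(U_{v,a}-\min_{a'}U_{v,a'}\Big).$$

Every path has $Bh$ choices, so $\sum_vP_x^-(v)=Bh-o(1)$ by Lemma 1(b). By (6) and independence, the first term contributes at least $Bh/48-o(1)$.

The least achievable cost from a block root is $0$. By (R) and $P^-_x\le P_x$, the subtracted term contributes at most $B\delta/\sigma=Bh/96$. Thus

$$\Gamma\ge Bh/96-o(1).\tag{8}$$

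**Upper estimate.** Fix a choice $v$ of level $i$. Let $T^j_{a'}$ be the sum of $\partial_w$ over the corridors of level $j$ below action $a'$ at $v$. By (2), almost everywhere

$$\frac\partial{\partial U_{v,a}}=\sigma\sum_{a'}\chi_{a,a'}T^i_{a'},$$

where $\chi_{a,a'}\in\{-1,0,1\}$ depends only on the variables $U_{v,\cdot}$.

By (5), summing $\partial/\partial b_G$ over the groups of level $j$ below $(v,a')$ gives $T_{a'}^{j+1}-\rho T_{a'}^j$. These identities telescope to

$$T^i_{a'}=\rho^{i-(B-1)}\,T_{a'}^{B-1}-\sum_{\substack{G\text{ below }(v,a')\\ i(G)\le B-2}}\rho^{i-i(G)-1}\frac\partial{\partial b_G}.$$

Apply (7) in the variable $U_{v,a}$ to each term of $\Gamma$, and substitute the last two displays. The coefficient $P_x^-(v)\kappa(U_{v,a})\chi_{a,a'}$ does not depend on $b_G$. Averaging over $b_G$ therefore replaces $\partial f_v/\partial b_G$ by $8\big(f_v(x^{G,1})-f_v(x^{G,0})\big)$.

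Now take absolute values and sum over $a$ and $a'$. Each corridor or group below $v$ lies below exactly one action $a'$, so

$$\Gamma\le\frac{\sigma}{\ln A}\Big(\mathbb E\,\Sigma_1+\frac8\rho\,\mathbb E\,\Sigma_2\Big),\tag{9}$$

where, with $v$ ranging over choices,

$$\Sigma_1=\sum_{i(w)=B-1}\ \sum_{v\text{ above }w}\rho^{i(v)-i(w)}P_x^-(v)\,\|\partial_wf_v(x)\|_1,$$

$$\Sigma_2=\sum_{i(G)\le B-2}\ \sum_{v\text{ above }G}\rho^{i(v)-i(G)}P_x^-(v)\,\|f_v(x^{G,1})-f_v(x^{G,0})\|_1 .$$

The probabilities of the last corridors sum to $1$, so Lemma 1(c) gives $\Sigma_1\le C\Lambda$. Each first vote has two groups, and the probabilities of all first votes sum to $B$. So Lemmas 2 and 1(b) give $\Sigma_2\le C\Lambda\delta L\,(2B+o(1))$.

Combine (8) and (9) and let $M\to\infty$:

$$\frac{Bh}{96}\le\frac{C\Lambda\sigma}{\ln A}\,(1+B\delta L).$$

Divide by $B$ and let $B\to\infty$. Since $\sigma=96\delta/h$, we obtain

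$$\Lambda\ge\frac{h^2\ln A}{C\delta^2L}.$$

We have $h\ge4H$ and $\delta\le C\varepsilon$. As $\Lambda\le\Lambda_0$ and $\Lambda_0>\Lambda^*$ was arbitrary, the lower bound follows. When $\ln(1/\varepsilon)\le2^H$ we have $L\le2$, and Theorem 1 gives the matching upper bound. ∎

### Proof of Corollary 1

Either rule depends only on the future of a state, so it defines a policy on $\mathcal U$. Entropy is at most $\ln A$, so this policy is $\varepsilon$-optimal with $\varepsilon=\tau\ln A$. Suppose its ratio is bounded, with supremum $\Lambda$. Then the preceding proofs apply to it.

Raising $b_G$ by $t$ adds $St$ to the soft or optimal value of each block root following $G$. The change of $-\rho t$ in the corridors of $G$ cancels this exactly. So all action values at the choices above $G$ are unchanged, and $\Sigma_2=0$.

Now (8) and (9) give $Bh/96\le C\Lambda\sigma/\ln A$ for every $B$, which is impossible. ∎
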